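# ASSESSING DATA POOLING CAN REQUIRE GIVING ITS BENEFIT AWAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two centers would like to know whether pooling will help before either gives the other anything of value. We prove that for high-dimensional logistic regression, with bounded features and a fixed ridge penalty, this can be impossible. For every $\delta>0$ we construct a prior on pairs of populations under which a center's own $n$ records give classification error about $\varepsilon\ge n^{-\delta}$, and no learner does appreciably better. Pooling either removes almost all of this error or more than doubles it. Consider any two-party protocol, with any number and length of messages, that ends in *pool*, *decline*, or *abstain*. Suppose a correct decision is more probable than a wrong one by a margin $\pi$. Then with probability at least $\pi-o(1)$, one center can reconstruct both populations exactly, using unlimited computation and $o(n)$ extra labels from a subgroup of its own population. Without the messages, those labels give no appreciable benefit. The bound is attained by tossing a coin to decide whether to hand over the raw data. We also construct donors whose constant-size effect on log loss cannot be signed from a random 99% of their records. Ridge regression, in contrast, can be assessed with a short message once unlabeled features are shared.

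## 1 INTRODUCTION

Adding a second hospital's records can make a model worse (Compton et al., 2023; Shen et al., 2024), so a center has reason to assess a collaboration before entering it. Anonymous (2026) proposes such an assessment for logistic regression. The recipient $N$ sends its fitted model, the donor $M$ returns one aggregated gradient, and $N$ pools, declines, or abstains. No raw records move and no joint training takes place.

The gradient, however, does more than inform the decision. In that paper's local model, one Newton step along it reproduces the pooled fit up to $o_p(n^{-1/2})$, as the expansions in its Appendix A.9.2 show. The recipient can decline and keep the benefit. This is the information paradox of Arrow (1962): showing what information is worth may amount to delivering it. Haghifam et al. (2026) raise the same concern about prospective data-sharing partners. It is natural to hope that better messages, more rounds, or added noise would avoid it.

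**Delivered Benefit.** We measure what a protocol gives away by what a center can learn to predict afterward. Message length does not capture this, since a long message can be useless for prediction. Differential privacy does not capture it either, since a private message can teach a population's labeling rule.

**Results.** Table 1 summarizes our three results. The main one is a worst-case impossibility theorem for two computationally unbounded centers with no third party. On our hard populations, no protocol trades accuracy against disclosure asymptotically better than one that sometimes sends the raw data and otherwise sends nothing.

*Table 1: What can be learned before pooling. Features have norm at most one and the penalty is fixed.*

| Learner | Exchange | Conclusion |
|---|---|---|
| Logistic, constructed prior, effect at least $(1-o(1))n^{-\delta}$ | Any protocol | A reliable decision and $o(n)$ extra labels give one center the whole benefit (Theorem 1) |
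| Logistic, constructed donors, constant effect | A random fraction $p<1$ of the donor's records | The sign cannot be predicted (Theorem 2) |
| Ridge regression, any bounded data | Unlabeled features and one sketch | The validation effect is estimated and little is delivered (Proposition 1) |

## 2 PROBLEM SETUP

A record is $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. With $\ell(t)=\log(1+e^{-t})$, the fit to a dataset $S$ is

$$\hat\theta_S=\arg\min_\theta\ \sum_{(x,y)\in S}\ell(y\,\theta^\top x)+\tfrac12\|\theta\|^2. \tag{1}$$

The penalty makes the fit well defined in high dimension. Each center $C\in\{N,M\}$ holds $n$ training and $n$ validation records, drawn independently from its population $P_C$. Let $R_C(\theta)$ be the classification error on $P_C$, with ties counted as one half. The pooling effect is

$$\Delta_C=R_C(\hat\theta_{N\cup M})-R_C(\hat\theta_C).$$

We write $\Delta^{\log}_C$ for the same difference in population log loss.

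In a *protocol*, the centers exchange finitely many finite strings. Each string may depend on the sender's records, earlier messages, and private or public coins. Center $N$ then forms a decision $\hat F\in\{1,-1,0\}$, meaning pool, decline, or abstain. It need not announce the decision. The protocol's *advantage* is

$$\mathrm{Adv}=\mathbb E[-\hat F\operatorname{sign}\Delta_N],$$

the probability of a correct commitment minus that of a wrong one.

After the protocol, each center may label a few more cases from a specified subgroup of its own population. We call these its *audit set*. A *decoder* is any function of a center's records, coins, messages, and audit set. Given a prior on $(P_N,P_M)$, the protocol's *disclosure* $\mathrm{Disc}$ is the largest probability, over decoders, that at least one center outputs $(P_N,P_M)$ exactly. A center that does so can simulate its partner and no longer needs the collaboration. Our question is:

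> *Can two centers always learn whether pooling will help while neither becomes able to obtain the benefit alone?*

## 3 A HARD PAIR OF POPULATIONS

**Step 1: Something to Gain.** Center $N$'s records determine a long binary string $a$, and center $M$'s determine a string $b$. The string $b$ also labels a rare subgroup of $N$'s population, which $N$ samples too sparsely to learn. Symmetrically, $a$ labels a rare subgroup at $M$.

**Step 2: A Sign That Resists Partial Knowledge.** We choose a sign $F(a,b)$ that is nearly balanced whenever $a$ and $b$ range independently over more than a small number of candidates. Messages preserve this independence. They can therefore predict $F$ only by narrowing one of the strings to a list, which an audit set then resolves.

**Step 3: Making the Fit Compute the Sign.** Further records act as linear inequalities on $\theta$. They are compatible if $F=1$. If $F=-1$, they force the pooled fit to misclassify a group common to both centers. The difficulty is size. The strings must have nearly $n$ bits to be worth $n^{-\delta}$ in error, and the inequalities must hold against a fixed penalty. We achieve both with a nearly linear-size linear program for the sum-check protocol.

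## 4 THEORETICAL ANALYSIS

**Theorem 1 (assessment forces disclosure, informal).** *For every $\delta\in(0,1)$ and all large $n$, there are $\varepsilon\ge n^{-\delta}$, an audit size $o(n)$, and a prior on populations in dimension at most $n$ with the following properties. Each center's own fit has error $(1+o(1))\varepsilon$, and no learner using its records and audit set has expected error below $(1-o(1))\varepsilon$. The pooled fit has error $o(\varepsilon)$ at both centers or at least $3\varepsilon$ at both, each with probability $\frac12+o(1)$. Every protocol satisfies*

$$\mathrm{Disc}\ \ge\ \mathrm{Adv}-o(1).$$

*The formal statement and proof are in Appendix A.5.*

The theorem needs no cheating, since both centers follow the protocol. It covers gradients, discrepancy scores, and differentially private messages alike. The log-loss effect has the same sign as $\Delta_C$, so the result also applies to protocols that target log loss. If unlabeled features are shared, $\lceil\log^4n\rceil$ audit labels suffice.

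**Corollary 1 (a coin toss is optimal).** *Under this prior, let $M$ send all its records with probability $\pi$, and let $N$ abstain otherwise. This protocol has advantage $\pi-o(1)$ and disclosure $\pi+o(1)$. The bound of Theorem 1 is therefore tight for every $\pi\in[0,1]$.*

**Free Samples.** Kong and Valiant (2018) suggest that a seller could prove its data's worth with a sample too small to be useful. For logistic regression without distributional assumptions, even a sample containing nearly everything can fail, at an effect size that does not shrink.

**Theorem 2 (free samples, informal).** *For every $p<1$, there are two distributions over donors with $O_p(n)$ records, where the constant depends only on $p$. With probability tending to one, the first gives $\Delta_N^{\log}\le-0.1$ and the second gives $\Delta_N^{\log}\ge0.5$. They cannot be distinguished from all features and a random fraction $p$ of the labels. The formal statement and proof are in Appendix A.6.*

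**The Role of the Loss.** Squared loss does not have the obstruction of Theorem 1.

**Proposition 1.** *Replace the loss in (1) by $\frac12(y-\theta^\top x)^2$, and let the centers share their unlabeled features. Let $V$ be the pooled fit's mean squared error on $N$'s validation set. For $\gamma,\eta\in(0,1)$, one message of $K=O(\gamma^{-2}\eta^{-1}\log n)$ bits from $M$ lets $N$ estimate $V$ within $\gamma V+O(1/n)$, with probability at least $1-\eta$. For any loss with values in $[0,1]$, any predictor that $N$ builds from this message can be matched without it, up to $\sqrt{K/r}$ in expected risk, using $r$ fresh records from $P_N$.*

For bounded $V$ and effects of size $n^{-\delta}$, this message is worth at most $n^{4\delta+o(1)}$ records. A reliable assessment in Theorem 1 is worth more than $n^{1+c}$ records for some $c>0$. Shared features do not explain the gap, because in Theorem 1 they are independent of the unknown labeling rules. The proof of Proposition 1, in Appendix A.7, is a standard sketching argument.

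## 5 RELATED WORK

**Assessment Before Pooling.** The theory of Anonymous (2026) concerns fixed or small dimension and does not restrict what the messages deliver, so our results do not conflict with it. The closest work is Haghifam et al. (2026). They test whether one classifier fits two datasets under pure two-party differential privacy. Their halfspace lower bound encodes an inner product in linear constraints and protects the inputs with a code, an idea we also use. They repeat each public constraint once per tolerated mistake and conclude with a bound on a private test's resolution. We assume no privacy constraint and conclude that the benefit itself changes hands. This requires a nearly linear-size encoding that survives independent sampling and regularization.

**Verifying Before Buying.** Kong and Valiant (2018) estimate attainable error from samples too small for learning. Their classification results assume Gaussian features and a correctly specified model. Ananthakrishnan et al. (2026) study the incentives to offer free samples, and Azar et al. (2026) give interactive protocols for checking claims about a dataset by inspecting few records.

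**Private Computation.** Many functions cannot be computed with perfect privacy by two unbounded parties (Kushilevitz, 1992), but this does not say that what leaks is useful. The link between communication and balanced rectangles is due to Chor and Goldreich (1988). Encoding the inputs to improve the inner product's balance goes back at least to Pudlák and Rödl (2004) and Bourgain (2005). Lemma 1 is a random-encoding version of that idea. Cryptographic assumptions (Yao, 1986) or a non-colluding third party (Ben-Or et al., 1988) allow only the decision to be revealed. Xu et al. (2022) apply secure computation to data appraisal.

**Tools.** We use the sum-check protocol (Lund et al., 1992), applied to inner products as in Aaronson and Wigderson (2009). Our inequalities resemble linear-programming decoding (Feldman et al., 2005). Giving each example its own coordinate follows Freund and Schapire (1999). Theorem 2 uses a recursive variant of secret sharing (Shamir, 1979).

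## 6 CONCLUSION

For high-dimensional logistic regression, withholding raw records does not in general separate assessment from collaboration. On the populations constructed here, every reliable assessment leaves one center $o(n)$ labels away from the whole benefit. A general guarantee to the contrary must restrict the populations or the learner, rely on computational hardness, or involve another party.

## A THEORETICAL APPENDIX

### A.1 Parameters for Theorem 1

Fix $\delta\in(0,1)$ and a power of two $q$ with $\log_2q\ge30/\delta$. Let $D$ be the largest integer with $q^D2^{21D}\le n$, and set

$$L=q^D,\quad G=2^D,\quad J=\frac L{G^2},\quad W=\frac L{G^3},\quad \varepsilon=\frac{L}{G^4n},\quad \tau=G^{-2}.$$

Constants may depend on $q$, and $\tilde O$ hides powers of $\log n$. We have $n\asymp LG^{21}$, and $G$ is a positive power of $n$ up to constants. Since $G\le n^{\delta/30}$ and $\varepsilon\asymp G^{-25}$, we get $\varepsilon\ge n^{-\delta}$ for large $n$. The audit size is

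$$k=\lceil n\varepsilon\log^4n\rceil=o(W).$$

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^W$ with minimum distance at least $W/\log n$ and $\log_2|\mathcal C|=(1-o(1))W$. The prior draws $a$ and $b$ independently and uniformly from $\mathcal C$.

### A.2 The Sign

**Lemma 1.** *There are maps $u,v:\mathcal C\to\mathbb F_2^J$ and a number $\beta=O(G^{-1/2})$ such that $F(a,b)=(-1)^{\langle u(a),v(b)\rangle}$ has the following property. If $A,B$ are independent and each takes every value with probability at most $1/J$, then $|\mathbb EF(A,B)|\le\beta$.*

*Proof.* Such distributions are mixtures of uniform distributions on $J$-element sets, so it suffices to treat two such sets $\mathcal A,\mathcal B$. Choose $u,v$ uniformly at random and put $r=\lceil2\sqrt{WJ}\rceil$.

The space $\mathbb F_2^J$ has at most $4\cdot2^{r(J-r)}$ subspaces of dimension $r$. Each is orthogonal to all of $u(\mathcal A)$ with probability $2^{-rJ}$. So, except with probability $4\cdot2^{-r^2}$, more than $J-r$ of the vectors $u(a)$, $a\in\mathcal A$, are linearly independent.

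Given $u$, the entries of $F$ in those rows and in the columns $\mathcal B$ are independent fair signs. Their sum exceeds $rJ$ in absolute value with probability at most $2e^{-r^2/2}$. The other rows contribute at most $rJ$. There are at most $2^{2WJ}$ pairs $(\mathcal A,\mathcal B)$, and

$$2^{2WJ}\big(4\cdot2^{-r^2}+2e^{-r^2/2}\big)<1.$$

Take $\beta=2r/J$. □

### A.3 Linear Checks for the Inner Product

Let $\mathbb F=\mathbb F_q$ and fix $H\subset\mathbb F$ with $|H|=q/4$, so that $|H^D|=J$. View $u,v\in\mathbb F_2^J$ as functions on $H^D$. Extend them to polynomials $\hat u,\hat v$ on $\mathbb F^D$ of degree less than $q/4$ in each variable.

Consider the tree whose nodes at depth $j$ are the strings $w\in\mathbb F^j$, for $0\le j\le D$. Define

$$S(w)=\sum_{h\in H^{D-j}}\hat u(w,h)\,\hat v(w,h).$$

At the root, $S(\emptyset)=\langle u,v\rangle\in\{0,1\}$. Each node has a set of *states*, and each state has a *value*.

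- A state of an internal node $w$ is a univariate polynomial $f$ of degree less than $q/2$. Its value is $\sum_{t\in H}f(t)$. The true state is $t\mapsto S(w,t)$.
- A state of a leaf $w$ is a pair $(\alpha,\alpha')\in\mathbb F^2$. Its value is $\alpha\alpha'$. The true state is $(\hat u(w),\hat v(w))$.

In both cases the true state has value $S(w)$.

Introduce a real variable $\mu_w(s)$ for every node and state, and put $\xi=\sum_s\mu_\emptyset(s)$. A *check* $i$ is a linear form $\phi_i(\mu)$ with a label $y_i$, attached to a node:

- **(a)** At the root: $\xi$, with label $+1$.
- **(b)** At each $w$, for each state $s$: $\mu_w(s)+\tau\xi$, with label $+1$.
- **(c)** At each internal $w$, for $t,g\in\mathbb F$: $\sum_{s:\,\mathrm{val}(s)=g}\mu_{(w,t)}(s)-\sum_{f:\,f(t)=g}\mu_w(f)+\tau\xi$, with label $+1$.
- **(d)** At each leaf $w$, for $\alpha\in\mathbb F$: $\sum_{\alpha'}\mu_w(\alpha,\alpha')-\tau\xi$, with label $+1$ exactly when $\alpha=\hat u(w)$.
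- **(e)** At each leaf $w$, for $\alpha'\in\mathbb F$: $\sum_{\alpha}\mu_w(\alpha,\alpha')-\tau\xi$, with label $+1$ exactly when $\alpha'=\hat v(w)$.

The *output form* is $z(\mu)=2\sum_{s:\,\mathrm{val}(s)=0}\mu_\emptyset(s)-\xi$. No form depends on $u$ or $v$.

Let $\mu^{u,v}$ be the indicator vector of the true states. By inspection,

$$y_i\phi_i(\mu^{u,v})\ge\tau\ \text{ for all }i,\qquad z(\mu^{u,v})=(-1)^{\langle u,v\rangle},\qquad\|\mu^{u,v}\|^2\le2L. \tag{2}$$

**Lemma 2 (soundness).** *Let $\mu$ have $\xi\ge0$. Put $\nu_w=\sum_{i\text{ at }w}\big((y_i\phi_i(\mu))_-+\tau\xi\big)$, where $t_-=\max(-t,0)$. Let $\bar\nu$ be the largest average of $\nu_w$ over the nodes of one depth. If $\langle u,v\rangle=1$, then $z(\mu)\le-\xi+24G\bar\nu$.*

*Proof.* Let $e_w$ be the sum of $|\mu_w(s)|$ over the false states of $w$. Checks (b) give $\sum_s\mu_w(s)_-\le\nu_w$. Hence inserting absolute values into any partial sum of $\mu_w$ adds at most $2\nu_w$.

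At a leaf, sum checks (d) over $\alpha\ne\hat u(w)$. The states with a wrong first entry then have total absolute mass at most $3\nu_w$. Checks (e) give the same bound for the second entry, so $e_w\le6\nu_w$.

At an internal node, fix $t$ and sum checks (c) over $g\ne S(w,t)$. Child states with these values are false, so

$$\sum_{f:\,f(t)\ne S(w,t)}|\mu_w(f)|\le e_{(w,t)}+3\nu_w.$$

A false polynomial differs from the true one at more than half of the points $t$. Averaging over $t$ therefore gives

$$e_w\le\frac2q\sum_te_{(w,t)}+6\nu_w.$$

Iterating down the tree yields $e_\emptyset\le6\bar\nu\sum_{j\le D}2^j\le12G\bar\nu$. When $\langle u,v\rangle=1$, every root state of value $0$ is false, so $z\le2e_\emptyset-\xi$. □

### A.4 The Populations and Their Fits

Choose a constant $c_0\in(0,\frac12]$ so that each node has at most $1/(2c_0)$ checks and every form has coefficient norm at most $1/(2c_0)$. Identify forms with their coefficient vectors. For a check $i$ at depth $j$, take a new coordinate vector $\mathbf e_i$ and set

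$$p_i=\frac{c_0\,q^{-j}}{D+1},\qquad\kappa_i^2=\frac{G^9}{np_i},\qquad x_i=c_0\phi_i+\kappa_i\mathbf e_i.$$

Then $\sum_ip_i\le\frac12$ and $\kappa_i^2=\tilde O(G^{-12})$, so $\|x_i\|\le1$.

Use $u=u(a)$ and $v=v(b)$. The population $P_N$ has the following atoms, where all bold vectors are new orthonormal coordinates.

| Part | Features | Label | Mass per atom |
|---|---|---|---|
| Checks (a)–(d) | $x_i$ | $y_i$ | $p_i$ |
| Output | $c_0z$ | $+1$ | $LG^6/n$ |
| Home | $\mathbf a_1,\dots,\mathbf a_W$ | $a_j$ | $\log^2n/n$ |
| Subgroup | $\mathbf b_1,\dots,\mathbf b_W$ | $b_j$ | $2\varepsilon/W$ |
| Common | $\mathbf c_1,\dots,\mathbf c_{LG^5}$ | $+1$ | $\log^2n/n$ |
| Filler | $\mathbf f$ | $+1$ | the remainder |

The population $P_M$ uses checks (e) in place of (d) and exchanges $(\mathbf a,a)$ with $(\mathbf b,b)$. The dimension is $O(LG^5)\le n$. The common part serves only to give the log-loss effect the right sign.

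Let $\mathcal E$ be the event that both of the following hold at each center. Every atom outside the subgroup has a training count within a factor $1\pm(\log n)^{-1/4}$ of its mean. At most $n\varepsilon\log n$ of the $2n$ records lie in the subgroup. The Chernoff and Markov inequalities give $\Pr[\mathcal E]=1-o(1)$.

**Lemma 3.** *On $\mathcal E$, for both centers, $R_C(\hat\theta_C)=(1+o(1))\varepsilon$. If $F(a,b)=1$, then $R_C(\hat\theta_{N\cup M})=o(\varepsilon)$. If $F(a,b)=-1$, then $R_C(\hat\theta_{N\cup M})\ge3\varepsilon$. In both cases $F\Delta^{\log}_C\le-\varepsilon$.*

*Proof.* Problem (1) splits into one block containing the checks and the output, and one-dimensional problems for everything else. Let $Q$ be the minimum of the objective on the check block. Write the block's minimizer as $(\mu,(\vartheta_i))$, where $\vartheta_i$ is the coefficient of $\mathbf e_i$. Check $i$ has training count $n_i\ge np_i/2$ and margin $t_i=y_i(c_0\phi_i(\mu)+\kappa_i\vartheta_i)$.

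*Bounds on $Q$.* Try $\mu=(c_0\tau)^{-1}(\log n)\mu^{u,v}$ and $\vartheta=0$. By (2), each check record has loss at most $1/n$, the penalty is $\tilde O(LG^4)$, and the output has margin $FG^2\log n$. So the pooled fit has

$$Q=\tilde O(LG^4)\ \text{ if }F=1,\qquad Q=\tilde O(LG^8)\ \text{ if }F=-1.$$

Center $N$ has no checks (e), so its own fit can be compared with $\mu^{u,0}$. This gives $Q=\tilde O(LG^4)$. For $M$, use $\mu^{0,v}$.

*Fits with $Q=\tilde O(LG^4)$.* The output is classified correctly, since otherwise its $\Omega(LG^6)$ records would cost more than $Q$. Stationarity in $\vartheta_i$ gives $|\vartheta_i|=\kappa_in_i/(1+e^{t_i})$. Hence $t_i\le0$ implies $\vartheta_i^2\ge G^9np_i/16$. Since $\sum_i\vartheta_i^2\le2Q$,

$$\sum_{i:\,t_i\le0}p_i\le\frac{32Q}{G^9n}=\tilde O(\varepsilon/G)=o(\varepsilon).$$

The block contributes at most $2Q/n=\tilde O(LG^4/n)$ to the population log loss.

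*The pooled fit when $F=-1$.* Put $h_i=\max(0,1-c_0y_i\phi_i(\mu))$. The tangent at zero gives $\ell(t)\ge(1-t)/2$, so $h_i\le2\ell(t_i)+\kappa_i|\vartheta_i|$. By Cauchy–Schwarz,

$$\sum_ip_ih_i\le\frac{4Q}n+\sqrt{\frac{2G^9Q}{n}}=\tilde O(G^{-2}).$$

Applied to check (a), this gives $c_0\xi\ge1-o(1)$, so $\xi\ge1$. Since $(y_i\phi_i)_-\le h_i/c_0$, it also gives $\bar\nu=\tilde O(G^{-2})\,\xi$. Lemma 2 now yields $z(\mu)<0$. The output atom is misclassified, and its mass is $G^{10}\varepsilon$ at both centers.

*The remaining coordinates.* A coordinate seen $r\ge1$ times is classified correctly, and its log loss is $(1+o(1))(\log r)/r$ as $r\to\infty$. An unseen coordinate has coefficient zero. A center's own fit sees every home, common, and filler coordinate, but only $o(W)$ subgroup coordinates. These parts therefore contribute $(1-o(1))\varepsilon$ to its error. The pooled fit sees every coordinate and makes no error on these parts. This proves the claims about $R_C$.

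For log loss, the home, subgroup, and filler parts contribute $\tilde O(W/n)$ under every fit. The common part contributes $(2+o(1))LG^5(\log\log n)/n$ under an own fit, and asymptotically half as much under the pooled fit. If $F=1$, this decrease dominates all other terms. If $F=-1$, the output alone costs at least $LG^6(\log2)/n$, which dominates the own fit's entire loss. Both changes exceed $\varepsilon$. □

### A.5 Formal Statement and Proof of Theorem 1

**Theorem 1 (formal statement).** *Take the prior of Appendices A.1–A.4. Let each audit set consist of $k$ independent labeled draws from that center's subgroup. As $n\to\infty$:*

1. *We have $\Pr[F=1]=\frac12+o(1)$, and the conclusions of Lemma 3 hold with probability $1-o(1)$.*
2. *There is $c=c(\delta)>0$ with the following property. From its own records, its audit set, and $n^{1+c}$ further draws from its population, a center cannot attain expected error below $(1-o(1))\varepsilon$. It identifies $(P_N,P_M)$ with probability $o(1)$.*
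3. *Uniformly over protocols, there are decoders with which at least one center identifies $(P_N,P_M)$ with probability at least $\mathrm{Adv}-o(1)$. The same lower bound holds conditionally on $F=1$.*
4. *If both centers see all unlabeled features, part 3 holds with $\lceil\log^4n\rceil$ audit labels.*

*Proof.* **Part 1** follows from Lemmas 1 and 3.

**Part 2.** Choose $c$ with $n^c\le G^{1/2}$. Center $N$'s data depend on $b$ only through subgroup labels, whose expected number is $O(n^{1+c}\varepsilon)+k=o(W)$. So $b$ retains conditional entropy $(1-o(1))W$ bits. By Fano's inequality, it is identified with probability $o(1)$.

Suppose a classifier mislabels an expected fraction $\bar e$ of the subgroup. Fano's inequality for each coordinate, with concavity of the binary entropy $h_2$, bounds the conditional entropy of $b$ by $Wh_2(\bar e)$. Thus $\bar e\ge\frac12-o(1)$, and the subgroup has mass $2\varepsilon$. The argument for $M$ is the same.

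**Part 3.** Let $U_N$ list the positions, features, and labels of the subgroup records among $N$'s $2n$ records. Define $U_M$ likewise. Let $Z$ consist of the public coins, $U_N$, $U_M$, all messages, and $\hat F$.

*Independence.* Fix the public coins. The list $U_N$ depends only on $b$, and $U_M$ only on $a$. Given $U_N$, the rest of $N$'s records depend only on $a$, and symmetrically for $M$. Each message, and also $\hat F$, is computed from one center's records and coins and the earlier messages. Summing out the other records and the private coins therefore gives

$$\Pr[a,b,Z]=f(a,Z)\,g(b,Z)$$

for some functions $f,g$. So $a$ and $b$ are independent given $Z$.

*A correct decision needs a heavy string.* Call a value of $a$ or $b$ *heavy* if its probability given $Z$ exceeds $\beta/J$, and *light* otherwise. Let $\mathcal H$ be the event that the true $a$ or the true $b$ is heavy.

Fix $Z$. If the light values of one string have total mass below $\beta$, then $\Pr[\mathcal H^c\mid Z]\le\beta$. Otherwise, conditioning both strings to be light leaves them independent with all probabilities at most $1/J$, and Lemma 1 applies. Either way,

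$$\big|\mathbb E[F\,\mathbf 1_{\mathcal H^c}\mid Z]\big|\le\beta. \tag{3}$$

Since $\hat F$ is part of $Z$, part 1 and (3) give

$$\mathrm{Adv}=\mathbb E[\hat FF]+o(1)\le\Pr[\mathcal H]+o(1).$$

Also, $|\mathbb EF|\le\beta$ and (3) give $|\mathbb E[F\mathbf 1_{\mathcal H}]|\le2\beta$. Hence $\Pr[\mathcal H\mid F=1]=\Pr[\mathcal H]+o(1)$.

*A heavy string can be recovered.* Center $N$ knows all of $Z$ except $U_M$. It enumerates every candidate for $U_M$ with at most $n\varepsilon\log n$ entries. There are at most $n^{3n\varepsilon\log n}$ candidates. For each, it lists the heavy values of $b$, of which there are at most $J/\beta\le n$. On $\mathcal E$, a heavy true $b$ is in the combined list.

Center $N$ then discards the strings that contradict its audit set. The audit positions are independent of the list, so each wrong codeword survives with probability at most $e^{-k/\log n}$. Some wrong codeword survives with probability at most

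$$n^{1+3n\varepsilon\log n}\,e^{-n\varepsilon\log^3n}=o(1).$$

On $\mathcal E$, center $N$ also reads $a$ from its home records. Center $M$ proceeds symmetrically, enumerating the three values of $\hat F$ as well. Thus, outside an event of probability $o(1)$, $\mathcal H$ implies that one center recovers $(a,b)$. This pair determines both populations.

**Part 4.** Add all features to $Z$. They are independent of $(a,b)$, so the factorization is unchanged. Center $N$ now computes $U_M$ from $M$'s features and $a$, and $M$ similarly computes $U_N$. Each list has at most $3n$ entries, and $3ne^{-\log^3n}=o(1)$. □

*Proof of Corollary 1.* When the records are sent, $N$ reads $a$ and $b$ from the home records on $\mathcal E$ and outputs $F(a,b)$. When they are not, part 2 applies to both centers. □

### A.6 Formal Statement and Proof of Theorem 2

Notation in this subsection is independent of Appendices A.1–A.5. The *score* of a record is $\theta^\top x$, and $\sigma$ is the sigmoid.

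**Theorem 2 (formal statement).** *For each $p\in(0,1)$ there is $C_p$ such that, for all large $n$, the following exist: a population $P_N$, a list of at most $C_pn$ donor features of norm at most one, and two distributions $\mathcal D_+,\mathcal D_-$ of donor labels. With probability $1-o(1)$, $\Delta_N^{\log}\le-0.1$ under $\mathcal D_+$ and $\Delta_N^{\log}\ge0.5$ under $\mathcal D_-$. If each label is revealed independently with probability $p$, the two laws of the revealed data have total variation distance $o(1)$.*

The basic component is a *cell* of $s+1$ records, whose optimized loss responds to the parity of $s$ labels. We first allow scores to contain constant offsets, and remove these in Step 4.

**Lemma 4.** *For $y\in\{\pm1\}^s$, let*

$$\Psi_y(t)=\min_u\Big\{2u^2+\sum_{i=1}^s\ell\big(y_i(u-B)\big)+\ell\big(-(u+c+t)\big)\Big\}.$$

*Then $\Psi_y'(0)\in[0,1]$ and $0\le\Psi_y(t)-\Psi_y(0)-t\Psi_y'(0)\le t^2/8$. The constants $B,c$ can be chosen, depending on $s$, so that the averages of $\Psi_y'(0)$ over the two parity classes of $y$ differ by $\gamma\ge e^{-o(s)}$.*

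*Proof.* The function $\Psi_y$ is convex, with $\Psi_y'(0)=\sigma(u+c)$ at the minimizing $u$. Holding that $u$ fixed and using $\ell''\le\frac14$ gives the upper bound.

Define $h(r)=\sigma(w)$, where $w$ solves $4w+\sigma(w)=r$. If $y$ has $f$ positive entries, stationarity shows that $\Psi_y'(0)\to h(f+4c)$ as $B\to\infty$. The difference of the averages thus tends to $\pm2g(4c)$, where

$$g(r)=2^{-s}\sum_f(-1)^f\binom sf h(r+f).$$

It suffices to show that $\|g\|_\infty\ge e^{-o(s)}$.

We have $h(r)\le e^{r/4}$ and $1-h(r)\le e^{-(r-1)/4}$. Splitting the integral at $-2s$ and $s$ gives

$$\|g\|_1\le3s\|g\|_\infty+O(e^{-s/4}).$$

The same tail bounds show that the probability density $h'$ has an analytic Fourier transform, whose real zeros are therefore isolated. For $\omega>0$,

$$\|g\|_1\ge|\hat g(\omega)|=|\sin(\omega/2)|^s\,|\widehat{h'}(\omega)|/\omega.$$

Take $\omega$ arbitrarily close to $\pi$ with $\widehat{h'}(\omega)\ne0$. □

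*Proof of Theorem 2.* Put $K=\lceil K_0/\gamma\rceil$, where $K_0$ is a large absolute constant. By Lemma 4, we can fix $s$ with $2K^4p^s\le1/128$.

**Step 1: Hiding a symbol.** We build trees in which a node at level $l$ holds a symbol from $\Sigma_l=\mathbb F_{2^{l+1}}$. Leaves are at level $0$. Fix $\mathbb F_2$-linear surjections $\pi_l:\Sigma_l\to\Sigma_{l-1}$.

A node at level $l\ge1$ with symbol $a$ draws a uniform mask $\rho\in\Sigma_{l-1}$. It has one child for each $e\in\Sigma_l$, which receives the symbol $\rho+\pi_l(ea)$. Two pairs $(a,\rho)$ with different $a$ give different symbols to exactly a fraction $1-2^{-l}$ of the children.

Set $\Phi_0=K^3$ and $\Phi_l=2^{l+1}\Phi_{l-1}$. Let $T$ be the largest level with $\Phi_T\le n$. Take $\lceil Kn/\Phi_T\rceil\le K2^{T+2}+1$ trees of height $T$. Let $\Phi$ be their number times $\Phi_T$, so that $Kn\le\Phi\le(K+1)n$. All roots hold $0$ under $\mathcal D_+$ and $1$ under $\mathcal D_-$.

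A leaf with symbol $a\in\{0,1\}$ has a real argument $t$ and $K^4$ pairs of cells. The two cells of a pair have arguments $t/K$ and $-t/K$, and independent uniform labels from opposite parity classes. By Lemma 4, the leaf's optimized loss is

$$E-\Phi_0\beta t+\text{remainder},\qquad0\le\text{remainder}\le\Phi_0t^2/(4K). \tag{4}$$

Here $E$ does not depend on $t$, and $\beta$ is an average of $K^4$ independent variables in $[-1,1]$. Assign the parity classes so that $\mathbb E\beta=\gamma(-1)^a$. No other labels will be random.

Call a leaf *exposed* if all $s$ random labels of one of its cells are revealed. Call an internal node exposed if at least two children are. Given the revealed positions, the revealed labels below an unexposed node have a law independent of its symbol. This follows by induction, since any $s-1$ labels of a cell are uniform, as is any single child's symbol.

The exposure probabilities satisfy $\epsilon_0\le1/128$ and $\epsilon_l\le4^{l+1}\epsilon_{l-1}^2$. Hence $4^{l+3}\epsilon_l\le(4^{l+2}\epsilon_{l-1})^2$, and $\epsilon_T\le2^{-2^T}$. A union bound over the roots proves the total variation claim.

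**Step 2: Records that recover the symbol.** Introduce a variable $z$, and variables $\mu_w(a,\rho)$ at each internal node $w$. Give each node an input vector $x_w$ indexed by its possible symbols.

- A root has $x(0)=(1+z)/2$, $x(1)=(1-z)/2$, and all other entries zero.
- Child $e$ of $w$ has $x(a')=\sum_{(a,\rho):\,\rho+\pi_l(ea)=a'}\mu_w(a,\rho)$.

A leaf uses the argument $t=x(0)-x(1)$.

At an internal node of level $l$, consider the at most $4^{l+1}$ affine forms

$$-\mu_w(a,\rho),\qquad\pm\Big(x_w(a)-\sum_\rho\mu_w(a,\rho)\Big).$$

Put $m_l=2^{-l-3}\Phi_l^{1/3}$. For each form $\lambda$, add $\lceil4\Phi_l/m_l\rceil$ records with label $-1$ and score $m_l\lambda$. Together they cost at least $4\Phi_l\max(\lambda,0)$. Each costs at most $\log2$ when $\lambda\le0$.

The coordinates of $\theta$ are $\sqrt n\,z$, the entries of $\Phi_l^{1/3}\mu_w$, and $2u$ for each cell. Each form has at most $5\cdot2^l$ nonzero coefficients, none larger than one in absolute value. These records and the cell records therefore have features of norm at most $3/4$.

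There are $\Phi/\Phi_l$ nodes at level $l$, and $\Phi_l\ge K^32^{l^2/2}$. So the number of records added in this step is

$$O\Big(\Phi\sum_{l\ge1}8^l\Phi_l^{-1/3}\Big)=O(\Phi/K), \tag{5}$$

with an absolute constant. Let $P_N$ be the point mass with label $+1$ and score $z$.

**Step 3: Every near-minimizer recovers the symbol.** Let $a_w$ be the true symbol of $w$. Let $Z_w$ be $\Phi_0$ times the sum of $|\beta-\mathbb E\beta|$ over the leaves below $w$, where expectations are conditional on the symbols. Put $\delta_l=\prod_{j=1}^l(1-2^{-j})\ge\frac14$. At an internal node of level $l$, define

$$J_w(a)=\gamma\Phi_l\big(1-2\delta_l\mathbf 1[a\ne a_w]\big)+Z_w.$$

At a leaf, define $J_w(a)=\Phi_0\beta(-1)^a$, which is at most the displayed expression with $l=0$.

We claim that, for all values of the variables, the linear terms in (4) and the costs from Step 2 in the subtree of $w$ sum to at least $-\langle J_w,x_w\rangle$. This holds with equality at leaves. At an internal node, induction shows that the children contribute at least $-\sum\mu_w(a,\rho)I(a,\rho)$, where

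$$I(a,\rho)=\sum_eJ_{\text{child }e}\big(\rho+\pi_l(ea)\big).$$

The disagreement property in Step 1 gives $-\Phi_l\le I(a,\rho)\le J_w(a)\le3\Phi_l$. Therefore

$$\sum\mu_wI\le\langle J_w,x_w\rangle+3\Phi_l\sum_a\Big|x_w(a)-\sum_\rho\mu_w(a,\rho)\Big|+4\Phi_l\sum_{a,\rho}\mu_w(a,\rho)_-.$$

The records at $w$ cost at least the last two terms, which proves the claim.

Let $\varsigma=\pm1$ under $\mathcal D_\pm$. Let $E_0$ be the sum of the constants in (4), and let $Z$ be the sum of $Z_w$ over the roots. Summing the claim over the roots shows that the pooled objective is at least

$$E_0-\gamma\Phi-Z+\delta_T\gamma\Phi(1-\varsigma z).$$

For an upper bound, take $z=\varsigma$ and let each $\mu_w$ indicate the true $(a,\rho)$. Every form is then nonpositive. The penalties on the $\mu_w$ are bounded by (5), and the recipient's loss and the penalty on $z$ total at most $2n\le2\Phi/K$. By (4) and (5), the minimum is at most

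$$E_0-\gamma\Phi+Z+O(\Phi/K).$$

Given the symbols, the leaves are independent and $\mathbb EZ\le\Phi/K^2$. Hoeffding's inequality gives $Z\le\Phi/K$ with probability $1-o(1)$. Every point within $n$ of the minimum then has $1-\varsigma z=O(1/(\gamma K))=O(1/K_0)$ as an upper bound. For large $K_0$, this gives $\varsigma z\ge0.9$.

**Step 4: Removing the offsets.** Offsets occur only in cells and at roots. Each is $O(n^{1/3})$, and their absolute values sum to at most $C_1n$ for some $C_1=C_1(p)$. Put $A=C_1+1$. Multiply every offset by a new variable $\eta$, whose coordinate in $\theta$ is $A\sqrt n\,\eta$. This changes each feature by $o(1)$. Add $\lfloor A^2n/\sigma(-1)\rfloor$ records with label $+1$ and score $\eta$.

Their loss plus the penalty on $\eta$ is $A^2n$-strongly convex, with derivative in $[0,1]$ at $\eta=1$. The rest of the objective is $C_1n$-Lipschitz in $\eta$. Moving $\eta$ away from $1$ thus gains at most $(C_1n+1)^2/(2A^2n)\le n$. So the actual fit, with $\eta$ reset to $1$, is a near-minimizer in the sense of Step 3. The donor has at most $C_pn$ records in total.

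Finally, the recipient's own fit solves $z=\sigma(-z)$, so $z\in(0,\frac12)$. Under $\mathcal D_+$, we get $\Delta_N^{\log}\le\ell(0.9)-\ell(0.5)<-0.1$. Under $\mathcal D_-$, we get $\Delta_N^{\log}\ge\ell(-0.9)-\ell(0)>0.5$. □

### A.7 Proof of Proposition 1

Given the features, the ridge fit is linear in the labels. The pooled validation residual is therefore $r_N+r_M\in\mathbb R^n$, where each center can compute its own term and all entries are $O(\sqrt n)$.

Following Alon et al. (1999), draw a public matrix $\Gamma$ of independent signs with $j=\lceil2/(\gamma^2\eta)\rceil$ rows. The statistic $\|\Gamma(r_N+r_M)\|^2/(jn)$ has mean $V$ and variance at most $2V^2/j$. Center $M$ sends $\Gamma r_M$ rounded to multiples of $n^{-2}$. This takes $O(j\log n)$ bits and changes the statistic by $O(1/n)$. Chebyshev's inequality gives the first claim.

Without the message, $N$ can run its rule on all $2^K$ possible messages. It then keeps the predictor with the lowest loss on $r$ fresh records. By Hoeffding's lemma, the expected excess risk over the best candidate is at most $\sqrt{\log(2^K)/(2r)}\le\sqrt{K/r}$. □

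## B LIMITATIONS

**Worst-Case Scope.** Both lower bounds use constructed data whose dimension grows with $n$. They exclude distribution-free guarantees and do not describe typical clinical data. The encodings in Lemma 1 are not explicit, and the decoders are not efficient.

**Effect Size.** The effect in Theorem 1 is large relative to each center's error, but it tends to zero in absolute terms. We do not know whether it can be made constant. The benefit there is measured in classification error. For log loss, we prove only the sign and size of the effect.

**Audit Labels.** We do not claim disclosure without an audit set. When features stay private, its $o(n)$ labels are targeted at a rare subgroup, and finding those cases takes about $n\log^4n$ unlabeled draws. Whether the polylogarithmic audit size of part 4 suffices in that setting remains open.
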